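# The Width of Symmetric Tensor Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Every symmetric third order tensor on $\mathbb R^n$ is a sum of $O(n^2)$ rank-one terms, and the Burer–Monteiro approach to atomic (nuclear) norm minimization searches over such short sums. We determine how many terms it needs. For every tensor, $O(\min\{n^2/\varepsilon,n^3\})$ terms give an exact decomposition whose cost is within a factor $1+\varepsilon$ of the atomic norm. For a Gaussian tensor, with probability $1-e^{-cn}$, this order is necessary for all small $\varepsilon\ge0$. In particular, a typical tensor has nuclear rank $\Theta(n^3)$, so Carathéodory's bound is tight up to a constant. The proof computes the atomic norm of a Gaussian tensor to relative accuracy $O(1/n)$ in terms of the local maxima of the spherical 3-spin model.**

## I. Introduction

The space $\mathcal S$ of real symmetric $n\times n\times n$ tensors has dimension $N=\binom{n+2}{3}$. A rank-one term has $n$ parameters, so one expects to need about $N/n$ terms to represent a tensor. Convex methods choose among the representations by minimizing total weight, which defines the atomic norm

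$$\|T\|_{\mathcal A}=\min\Big\{\sum_p c_p:\ T=\sum_p c_pu_p^{\otimes3},\ c_p>0,\ u_p\in\mathbb S^{n-1}\Big\}.\tag{1}$$

### A. The Width of a Factorization

Li and Tang [1] proposed to solve (1) through the nonconvex program of *width* $m$,

$$V_m(T)=\min\Big\{\sum_{p=1}^m\|x_p\|_2^3:\ T=\sum_{p=1}^m x_p^{\otimes3}\Big\},\tag{2}$$

where $V_m=\infty$ if there is no feasible point. They showed that $V_m(T)=\|T\|_{\mathcal A}$ once $m$ reaches the length of an optimal decomposition in (1). The least such $m$ is the (symmetric) *nuclear rank*. Carathéodory's theorem bounds it by $N$. For almost every tensor, counting parameters bounds it below by $N/n$.

Whether (2) is an economical reformulation depends on where the truth lies. For matrices, nuclear rank equals rank. For tensors we ask:

- How wide must (2) be to solve (1) exactly?
- How much is lost at a smaller width?

### B. Our Contributions

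We answer both questions up to absolute constants. Our main result (Theorem 2) implies that a standard Gaussian tensor $G\in\mathcal S$ satisfies, with probability $1-e^{-cn}$,

$$\frac{V_m(G)}{\|G\|_{\mathcal A}}-1=\Theta\Big(\frac{n^2}{m}\Big)\qquad\text{for all } Cn^2\le m\le cn^3 .$$

The upper bound holds for every tensor. The lower bound survives the addition of any signal of atomic norm at most $n^{3/2}$. Thus a typical tensor has rank $\Theta(n^2)$ but nuclear rank $\Theta(n^3)$. An exact factored program needs $\Theta(n^4)$ variables, while $O(n^3)$ variables suffice for any fixed accuracy.

At width $cn^3$ the relative gap is only of order $1/n$, so we need the atomic norm to that accuracy. Theorem 1 shows that it equals $(N/\ell)(1+O(1/n))$, where $\ell$ is the level exceeded by about $N$ local maxima of the cubic form $G$. Our results concern order three and optimal values. They do not address the cost of finding a minimizer.

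### C. Related Works

**Atomic Norm Minimization.** Recovery of planted random factors by (1) is studied in [1], [2]. Kivva and Potechin [3] prove that nuclear and rank decompositions coincide for up to $n^{3/2}/\mathrm{polylog}(n)$ random asymmetric components, and they ask when the two coincide in general. Friedland and Lim [4] introduced nuclear rank. Bruzda, Friedland and Życzkowski [5] discuss its generic value over $\mathbb C$ and propose finding it numerically. We know of no earlier lower bound for typical tensors beyond the order of the parameter count. In the truncated moment problem, di Dio and Kummer [6] construct special moment sequences that need nearly the Carathéodory number of atoms.

**Burer–Monteiro Factorization.** A semidefinite program with $M$ constraints can be factored at width about $\sqrt{2M}$ [7], [8], and at that width its landscape is generically benign under regularity assumptions [9]. Haeffele and Vidal [10] treat general homogeneous factorizations, with the ambient dimension as their general bound on the width. Our result shows that this bound has the right order for typical tensors.

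**Random Landscapes.** We build on the critical point counts of Auffinger, Ben Arous and Černý [11] and the second moment method of Subag [12]. Subag and Zeitouni [13] followed the highest maxima under a small independent perturbation, and we use that idea too. Our dual certificate is built with the sticky random walk of Lovett and Meka [14]. The upper bound on the width uses backward elimination from subset selection [15].

**Notation.** Throughout, $n$ is large and $c,C$ are positive absolute constants. We write $|\cdot|$ for Euclidean and Frobenius norms, $\sigma$ for uniform probability on the sphere, and $\gamma$ for standard Gaussian measure, with density $\varphi$ in dimension one. *Negligible* means $O(e^{-c\log^2n})$, and $\tilde O$ hides powers of $\log n$.

For $Y\in\mathcal S$ put $Y(u)=\langle Y,u^{\otimes3}\rangle$ and $\|Y\|=\max_{|u|=1}Y(u)$. This norm is dual to $\|\cdot\|_{\mathcal A}$. Banach's theorem (see [4]) states that $|Y(x,y,z)|\le\|Y\|$ for unit $x,y,z$. Hence $|Y|\le n\|Y\|$ and $\|T\|_{\mathcal A}\le n|T|$, and the spherical derivatives of $Y$ of order at most three are bounded by $C\|Y\|$.

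A random vector $Y$ is *$s$-subgaussian* if $\mathbb Ee^{\langle X,Y\rangle}\le e^{s|X|^2/2}$ for all $X$. For such a tensor, a net argument gives $\|Y\|\le C\sqrt{sn}$ with probability $1-e^{-n}$, and the same bound in each fixed moment.

## II. The Convex Geometry of a Gaussian Tensor

### A. Problem Formulation

Let $G$ be standard Gaussian in $\mathcal S$, so that $\mathbb EG(u)G(v)=\langle u,v\rangle^3$. At a unit vector $u$, set

$$t=G(u),\quad g=\sqrt3\,G(u,u,\cdot)|_{u^\perp},\quad W=\sqrt6\,G(u,\cdot,\cdot)|_{u^\perp},\quad A=3tI-\sqrt6\,W.$$

We use the same notation for other tensors. The spherical gradient is $\sqrt3g$ and the Hessian is $-A$. The variables $t,g,W$ are independent. The first two are standard Gaussian, and $W$ is a GOE matrix with off-diagonal variance one.

For $\mathbf u=(u_1,\dots,u_j)$, let $\rho_{\mathbf u}(\mathbf t)$ be the joint density of $(t(u_i),g(u_i))_i$ at $(t_i,0)_i$, divided by the standard Gaussian density. Let $\mathbb P_{\mathbf u,\mathbf t}$ be the corresponding conditional law of $G$, and put $\kappa=(6\pi)^{(n-1)/2}/\mathrm{vol}(\mathbb S^{n-1})$. The weighted Kac–Rice formula [16, Ch. 6] reads

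$$\mathbb E\sum_{\mathbf w}\Phi(G,\mathbf w)\prod_{i=1}^j\frac{\kappa}{|\det A(w_i)|}=\iint\rho_{\mathbf u}(\mathbf t)\,\mathbb E_{\mathbf u,\mathbf t}\Phi(G,\mathbf u)\,d\gamma(\mathbf t)\,d\sigma^j(\mathbf u).\tag{3}$$

The sum runs over tuples of distinct critical points. The weight $\Phi\ge0$ vanishes where the joint law or a Hessian is degenerate.

For $t\ge t_0:=1.65\sqrt n$ define

$$F_t(W)=\sum_i\log\max\{|3t-\sqrt6\lambda_i(W)|,\ 0.01\sqrt n\},\qquad \Lambda(t)=\kappa^{-1}\varphi(t)e^{\mathbb EF_t}.$$

The function $F_t$ is $C$-Lipschitz, so $F_t-\mathbb EF_t$ is $C$-subgaussian. By (3), the critical values have intensity at most $C\Lambda(t)$. As in [11], the semicircle law gives

$$\frac1n\log\Lambda(E\sqrt n)\to\Theta(E)=\frac{\log2}2-\frac{E^2}8-\frac x4\sqrt{x^2-4}+\log\frac{x+\sqrt{x^2-4}}2,$$

where $x=E\sqrt{3/2}$. The function $\Theta$ decreases, and $\Theta(1.65)>0>\Theta(1.66)$. Its zero is the ground state energy $E_0\approx1.657$.

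Outside an event of probability $e^{-cn}$ we have $\|W\|\le2.005\sqrt n$. In that case $A\succeq0.03\sqrt nI$ for all $t\ge t_0$, and $\partial_tF_t=3\operatorname{tr}A^{-1}$ is positive and decreasing in $t$. Always $|\partial_tF_t|\le C\sqrt n$. So $a(t):=\mathbb E\partial_tF_t$ is positive and decreasing up to errors $e^{-cn}$, and

$$a(t_0)/\sqrt n\to\tfrac14\big(4.95-\sqrt{4.95^2-24}\big)<1.07.$$

Since $(\log\Lambda)'=-t+a(t)$, we may define

$$\Lambda(\ell)=N\sqrt n,\qquad a=a(\ell)\le1.07\sqrt n,\qquad y=\ell-a\in[\tfrac12\sqrt n,\,2\sqrt n].$$

Then $\ell/\sqrt n\to E_0$, and integrating $(\log\Lambda)'$ gives

$$\Lambda(t)\le CN\sqrt n\,e^{-y(t-\ell)}\qquad(t\ge t_0).\tag{4}$$

### B. Main Result I

**Theorem 1.** *With probability at least $1-e^{-cn}$,*

$$\frac N\ell\Big(1-\frac Cn\Big)\le\|G\|_{\mathcal A}\le\frac N\ell\Big(1+\frac Cn\Big).$$

*In particular, $\|G\|_{\mathcal A}=(1+o(1))\,n^{5/2}/(6E_0)$.*

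We first describe the high local maxima. Averaging over them gives the upper bound. The lower bound comes from a dual certificate in which the highest maxima have been flattened.

### C. Proof: The High Local Maxima

The *overlap* of two unit vectors is their inner product. Put $r_n=\log n/\sqrt n$, and call a tuple *nearly orthogonal* if all its overlaps have absolute value at most $r_n$. Part (i) of the next lemma is a version of the computation in [12].

**Lemma 1.** *(i) For two points of overlap $R$, and $t_\pm=(t_1\pm t_2)/2$,*

$$\rho=(1-R^4)^{-\frac{n-2}2}(1-R^2)^{-2}\exp\Big(\frac{t_+^2R^3}{(1+R)^3}-\frac{t_-^2R^3}{(1-R)^3}\Big).\tag{5}$$

*If $t_1,t_2\in[t_0,1.66\sqrt n]$ and $|R|$ is bounded away from one, then $\rho$ times the density of $R$ under $\sigma^2$ is at most $C\sqrt n\,e^{-cnR^2+t_-^2}$.*

*(ii) There is $r_0>0$ with the following property. For $j\le4$ points with largest absolute overlap $r\le2r_0$, and $|t_i|\le2\sqrt n$,*

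$$\rho_{\mathbf u}(\mathbf t)=\rho_{\mathbf u}(0)e^{-\mathbf t^\top\Xi_{\mathbf u}\mathbf t/2},\qquad\|\Xi_{\mathbf u}\|\le Cr^3,\qquad|\log\rho_{\mathbf u}(0)|\le C(r^2+nr^4).$$

*The integral of $\rho_{\mathbf u}(\mathbf t)\,d\sigma^j$ over $r_n<r\le2r_0$ is negligible.*

*Proof:* (i) In each tangent space, let the first basis vector point toward the other point. Differentiating $\langle u,v\rangle^3$ shows that the cross-covariance of the two vectors $(t,g)$ is $M\oplus R^2I_{n-2}$, where

$$M=\begin{pmatrix}R^3&\sqrt3R^2\sqrt{1-R^2}\\ \sqrt3R^2\sqrt{1-R^2}&2R-3R^3\end{pmatrix}.\tag{6}$$

We have $\det(I\pm M)=(1\mp R)(1\pm R)^3$ and $[(I\pm M)^{-1}]_{11}=1\mp R^3/(1\pm R)^3$. Passing to the sum and difference of the two vectors proves (5).

The density of $R$ is at most $\sqrt n(1-R^2)^{(n-3)/2}$. So it suffices to prove, for $0\le E\le1.66$, that

$$\Psi(R):=-\tfrac12\log(1+R^2)+E^2R^3/(1+R)^3\le-cR^2.$$

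This is clear for $R\le0$. For $R>0$ take $E=1.66$. The derivative $\Psi'$ has the sign of $3E^2z-(z+2)^2$, where $z=R+1/R$. This concave quadratic is positive at $z=2$, so $\Psi$ first decreases and then increases on $(0,1]$. Since $\Psi(R)\sim-R^2/2$ at zero and $\Psi(1)<-0.002$, the claim follows.

(ii) Let $\Gamma$ be the joint covariance. By (6), $\Gamma-I$ has trace zero, operator norm $O(r)$, and squared Frobenius norm $O(r^2+nr^4)$. This bounds $\log\det\Gamma$. Also $\Gamma_{tt}=I+O(r^3)$ and $\|\Gamma_{tg}\|=O(r^2)$, so the Schur complement formula gives $(\Gamma^{-1})_{tt}=I+O(r^3)$. Finally, $\rho\le Ce^{Cnr^3}$ and $\sigma^j(r\ge x)\le Ce^{-nx^2/2}$. These give the last claim when $r_0$ is small. ■

Let $\mathcal W$ be the set of matrices satisfying

$$\|W\|\le2.005\sqrt n,\qquad3\operatorname{tr}(3\ell I-\sqrt6W)^{-1}\le a+1,\qquad F_\ell(W)\le\mathbb EF_\ell+\sqrt n.$$

The trace, with its denominators truncated at $0.01\sqrt n$, is $Cn^{-1/2}$-Lipschitz. Hence $\mathbb P(W\notin\mathcal W)\le e^{-cn}$. For $W\in\mathcal W$ and $t\ge t_0$,

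$$A\succeq0.03\sqrt nI,\qquad3\operatorname{tr}A^{-1}\le a+1+C|t-\ell|.\tag{7}$$

Fix a sufficiently small absolute constant $\eta>0$. Constants that multiply $\eta$ or $\sqrt\eta$ below do not depend on $\eta$. A critical point is *high* if its value is at least $\ell-\eta\sqrt n$. Its *cap* is the geodesic ball of radius $20\sqrt\eta$ around it. Let $\mathcal G$ be the rotation invariant set of tensors $Y$ such that:

- $\|Y\|\le\ell+7\log n/\sqrt n$;
- every high critical point has $W\in\mathcal W$;
- distinct high critical points have absolute overlap at most $r_0$.

**Lemma 2.** *We have $\mathbb P(G\in\mathcal G)\to1$. If $Y\in\mathcal G$, then $A\succeq0.02\sqrt nI$ on each cap, and $Y<\ell-\eta\sqrt n$ outside the caps and on their boundaries.*

*Proof:* By (4), the expected number of critical points violating the first condition is $O(Nn^{-7/2})$. By Cauchy–Schwarz in (3), the expected number violating the second is at most $CNe^{2\eta n-cn}$.

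For the third condition we use a *separation property*. If $\|Y\|\le5\sqrt n$, then distinct critical points with $t\ge t_0$ and $A\succeq0.01\sqrt nI$ satisfy $|R|\le1-c$. Indeed, $Y$ is strictly concave within a constant distance of such a point, and negative within a constant distance of its antipode.

For $W\in\mathcal W$ and $|t-\ell|\le\eta\sqrt n$, we have $\kappa^{-1}\varphi(t)\det A\le e^{C\eta n}$. By (3) and Lemma 1(i), the probability that only the third condition fails is at most $e^{C\eta n-cr_0^2n}$.

For $Y\in\mathcal G$, the Hessian bound follows from (7) and the bound on third derivatives. It makes $Y$ drop by at least $4\eta\sqrt n$ from the center of a cap to its boundary. Each component of $\{Y\ge\ell-\eta\sqrt n\}$ contains a high local maximum, and therefore lies inside that point's cap. ■

### D. Proof: The Upper Bound

*1) Two Measures on the Maxima:* Put $k_1=N$ and $k_2=n^4$, and define $\ell_i$ by $\Lambda(\ell_i)=k_i\sqrt n$. Thus $\ell_1=\ell$ and $\ell-\ell_2=\Theta(r_n)$. Let

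$$I_i=[\ell_i,\ell_i+n^{-1/2}],\qquad f_i=\mathbf 1_{I_i}/\gamma(I_i).$$

Let $\mathcal G'$ be the Frobenius neighborhood of $\mathcal G$ of radius $\eta\sqrt n/4$. Define

$$\nu_i=\mathbf 1_{\{G\in\mathcal G'\}}\sum_{w\text{ critical}}\alpha_w\delta_w,\qquad\alpha_w=\frac{\kappa f_i(G(w))}{\det A(w)}.$$

By Lemma 2, the atoms of both measures lie in distinct caps of a tensor in $\mathcal G$. They have $A\succeq0.01\sqrt nI$ and absolute overlaps at most $2r_0$. In particular $\det A=e^{F_t(W)}$ at each atom. Since $\kappa f_i(t)e^{-\mathbb EF_t}\le C/k_i$, formula (3) gives

$$\mathbb E\sum\alpha_w^2\le C/k_i,\qquad\mathbb E\sum\alpha_w^4\le C/k_i^3.\tag{8}$$

We will average over $\nu_1$. The denser measure $\nu_2$ is used to control the fourth moments of $\nu_1$.

**Lemma 3.** *Let $\alpha_w$ be the weights of $\nu_1$, $\nu_2$ or $\nu_1-\nu_2$, and let $\psi$ be $f_1$, $f_2$ or $f_1-f_2$, respectively. For $j\le4$ and any deterministic $|\Phi|\le1$, up to a negligible error,*

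$$\mathbb E\sum_{\mathbf w\text{ distinct}}\Phi(\mathbf w)\prod_i\alpha_{w_i}=\int_{\text{nearly orthogonal}}\Phi(\mathbf u)\int\rho_{\mathbf u}(\mathbf t)\prod_i\psi(t_i)\,d\gamma(\mathbf t)\,d\sigma^j(\mathbf u).$$

*Proof:* By (3) and Lemma 1(ii), it suffices to show that

$$\mathbb P_{\mathbf u,\mathbf t}(G\notin\mathcal G')\le e^{-cn}\tag{9}$$

for nearly orthogonal $\mathbf u$ and $t_i\in I_1\cup I_2$.

We first compare the conditional laws. Let $J_{\mathbf u}Y=(Y(u_i,u_i,\cdot))_i$. For overlaps at most $2r_0$, its $jn$ singular values lie in $[c,C]$, and it is $C$-Lipschitz in $\mathbf u$ in operator norm. The law $\mathbb P_{\mathbf u,\mathbf t}$ is that of

$$J_{\mathbf u}^+(t_iu_i)_i+(I-J_{\mathbf u}^+J_{\mathbf u})G.$$

Since $J_{\mathbf u}$ has rank at most $4n$, this couples two such laws at root mean square Frobenius distance at most

$$C\big(\sqrt n\,|\mathbf u-\mathbf u'|+|\mathbf t-\mathbf t'|\big).\tag{10}$$

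Next we find one conditional law that gives $\mathcal G$ constant probability. Temporarily replace the cutoff $\mathcal G'$ in $\nu_1$ by the conditions $\|G\|\le5\sqrt n$ and $A(w)\succeq0.01\sqrt nI$. Call the resulting total mass $Z$. Conditioning at one point leaves $W$ unchanged and, with high probability, moves $G$ by at most $2\sqrt n$. Hence $\mathbb EZ\to1$.

The bound (8) still applies. Together with separation and Lemma 1(i), it gives $\mathbb EZ^2\le C$. It also shows that the total weight $\omega$ of pairs that are not nearly orthogonal, including diagonal pairs, has mean $O(1/N)$.

By Paley–Zygmund, with probability at least $c$ we have $Z\ge1/2$, $\omega\le1/100$ and $G\in\mathcal G$. The nearly orthogonal $j$-tuples then have weight at least $Z^j-6\omega Z^{j-2}\ge1/32$. On these tuples $\rho\le2$. So (3) yields a nearly orthogonal $\mathbf u'$ and $\mathbf t'\in I_1^j$ with $\mathbb P_{\mathbf u',\mathbf t'}(\mathcal G)\ge c$.

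Gaussian concentration now gives $\mathbb E_{\mathbf u',\mathbf t'}\operatorname{dist}(G,\mathcal G)\le C$. Every nearly orthogonal $\mathbf u$ is within $Cr_n$ of a rotation of $\mathbf u'$. By (10), $\mathbb E_{\mathbf u,\mathbf t}\operatorname{dist}(G,\mathcal G)\le C\log n$. A second use of concentration proves (9). ■

*2) Low Order Moments:* Let $\Pi_j$ be projection onto spherical harmonics of degree $j$, extended to measures. For $\nu=\nu_i$ put $\mu=\int tf_i\,d\gamma$ and $\mu_2=\int(t^2-1)f_i\,d\gamma=\mu^2+O(1)$. Define

$$L_1(u)=\mu G(u),\qquad L_2(u)=\tfrac12\mu_2\big(G(u)^2-1\big)-\tfrac12\big(|g(u)|^2-n+1\big).$$

**Lemma 4.** *For both measures, $\mathbb E(\nu(\mathbb S^{n-1})-1)^2\le C/n$. The squared $L^2(\sigma)$ norms of $\Pi_1(\nu-L_1)$, $\Pi_2\nu$ and $\Pi_3(\nu-L_1)$ have expectation at most $C$. For $\nu=\nu_2$, so does that of $\Pi_4(\nu-L_2)$.*

*Proof:* Let $K(R)=\iint\rho\,f_i(t_1)f_i(t_2)\,d\gamma$, and for $d=1,2$ let $K_d(R)=\mathbb EL_d(u_1)L_d(u_2)$. By (6), $K_1=\mu^2R^3$ and

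$$K_2=\tfrac12\big[\mu_2^2R^6-6\mu_2R^4(1-R^2)+(2R-3R^3)^2+(n-2)R^4\big].$$

On $|R|\le r_n$, let $O^*$ hide a fixed power of $1+\sqrt n|R|$. In (5) we have $t_+^2=\mu^2+O(1)$ and $t_-^2\le1/n$. The odd and even parts of $\log\rho$, as a function of $R$, are therefore

$$\mu^2R^3+O^*(n^{-3/2})\quad\text{and}\quad\tfrac12nR^4+2R^2-3\mu^2R^4+O^*(n^{-2}).$$

Exponentiating gives

$$K_{\rm odd}=K_1+O^*(n^{-3/2}),\qquad K_{\rm even}=1+K_2+O^*(n^{-2}),\qquad K_2=O^*(n^{-1}).\tag{11}$$

The kernel $P_j(R)$ of $\Pi_j$ has the parity of $j$. It satisfies $|P_j|\le n^j$ and $\int P_j^2\,d\sigma\le n^j$, and it has mean zero for $j\ge1$.

For a Hermite polynomial in $(t,g)$ of total degree $d\in\{1,2\}$, integration against $f_i\gamma\otimes\delta_0$ equals the Gaussian inner product with $L_d(u)$. The variable $\Pi_jL_d(u)$ lies in the $d$th Wiener chaos of $G$, and so does its conditional expectation given $(t,g)$. Thus (3) and (9) give $\mathbb E\int\Pi_jL_d\,d\nu=\mathbb E\|\Pi_jL_d\|_{L^2}^2$ up to a negligible error. Expanding the square and using (8) and Lemma 3,

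$$\mathbb E\|\Pi_j(\nu-L_d)\|_{L^2}^2\le\frac{Cn^j}{k_i}+\int_{|R|\le r_n}P_j\,(K-K_d)\,d\sigma+o(1).$$

By parity, Cauchy–Schwarz and (11), the integral is $O(n^{(j-3)/2})$ for odd $j$ and $d=1$. It is $O(1)$ for $j=4$ and $d=2$. The same computation without subtracting $L_d$ handles $\Pi_2\nu$ and the total mass. ■

Write $z_u=u\otimes u$, and let $\|\cdot\|_{S_p}$ denote the Schatten $p$-norm.

**Lemma 5.** *The operator $\Delta=\int z_uz_u^\top\,d(\nu_1-\nu_2)$ satisfies $\mathbb E\|\Delta\|_{S_4}^4\le Cn^{-8}$.*

*Proof:* Write $\Delta=\sum\alpha_wz_wz_w^\top$ and $\Delta_2=\sum\alpha_w^2z_wz_w^\top$. Let $U$ be the part of the expansion of $\operatorname{tr}\Delta^4$ with four distinct indices. By inclusion–exclusion, $\operatorname{tr}\Delta^4-U$ is a fixed linear combination of sums in which some indices are identified. These are bounded as follows.

- Identifying one pair gives $X=\operatorname{tr}(\Delta_2\Delta^2)$ or $\sum\alpha_w^2(z_w^\top\Delta z_w)^2\le X$.
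- Identifying two pairs, or all four indices, gives at most $\operatorname{tr}\Delta_2^2$.
- Identifying three gives $|\sum\alpha_w^3z_w^\top\Delta z_w|\le(X\operatorname{tr}\Delta_2^2)^{1/2}$.

Since $X\le(\operatorname{tr}\Delta_2^2\operatorname{tr}\Delta^4)^{1/2}$, we obtain

$$\operatorname{tr}\Delta^4\le2U+C\operatorname{tr}\Delta_2^2.$$

Apply Lemma 3 to $U$. The cyclic product of squared overlaps is $\tilde O(n^{-4})$. The function $\psi=f_1-f_2$ has Gaussian mean zero and is supported in an interval of length $Cr_n$. We may therefore replace $\rho$ by its mixed difference in all four variables. Lemma 1(ii) gives

$$\Big|\int\rho\prod_i\psi(t_i)\,d\gamma\Big|\le Cr_n^4\sup|\partial_1\partial_2\partial_3\partial_4\rho|\le Cr_n^4(nr_n^6+r_n^3)^2=\tilde O(n^{-5}).$$

Hence $\mathbb EU=\tilde O(n^{-9})$.

The diagonal part of $\operatorname{tr}\Delta_2^2$ has mean $O(N^{-3})$ by (8). For the remaining part, condition at two points of overlap $R$. If the points are $e_1,e_2$, this alters only one entry of $W(e_1)$, the one given by $G_{122}$. By (10), the conditional mean of $F_t(W)$ at either point is therefore within $C(1+\sqrt n|R|)$ of $\mathbb EF_t$ in general. Its conditional fluctuations remain $C$-subgaussian. Thus (3) and Lemma 1(i) give

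$$\mathbb E\sum_{w\ne w'}\alpha_w^2\alpha_{w'}^2\langle w,w'\rangle^4\le\frac C{N^2}\int R^4e^{C\sqrt n|R|-cnR^2}\sqrt n\,dR\le Cn^{-8}.\qquad■$$

*3) A Uniform Lower Bound on Fourth Moments:* Split $G=H+G_{\rm tr}$, where $H$ is traceless and $G_{\rm tr}=\operatorname{sym}(\zeta\otimes I)$. On the sphere $G_{\rm tr}(u)=\langle\zeta,u\rangle$, and $|\zeta|^2$ has law $3\chi_n^2/(n+2)$. With probability tending to one,

$$|\zeta|\le2,\qquad\|H\|\le2\sqrt n,\qquad|H|^2\le N+N/n.\tag{12}$$

Both $G^\pm=H\pm G_{\rm tr}$ are standard Gaussian. Let $\nu_i^\pm$ be their measures, and put $\bar\nu_i=\nu_i^++\nu_i^-$.

Let $H_i=H(e_i,\cdot,\cdot)$, and define $\mathcal H(M)=\sum_iH_iMH_i$ on matrices. Then

$$\mathbb E\|\mathcal H\|_{S_4}^4=\sum_{i,j,k,l}\mathbb E(\operatorname{tr}H_iH_jH_kH_l)^2\le Cn^8.\tag{13}$$

Indeed, each trace has gradient norm at most $4\sqrt n\|H\|^3$, so its variance is $O(n^4)$ by the Gaussian Poincaré inequality. Coordinate reflections show that its mean vanishes unless the indices pair up. In the remaining $O(n^2)$ cases the mean is $O(n^3)$.

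By Markov's inequality there is an event $\mathcal E$ of probability at least $0.9$ with the following properties. The bounds (12) hold. The quantities in (13) and in Lemmas 4 and 5, for both signs, are at most a constant times their stated bounds.

**Lemma 6.** *On $\mathcal E$, let $h\in\mathcal S$ satisfy $\|h\|\le4\sqrt n$. Put $p(u)=|h(u,u,\cdot)|^2$ and $\bar p=\int p\,d\sigma$. Then $\int p\,d\bar\nu_1\ge\bar p-C$.*

*Proof:* Let $h_i$ be the slices of $h$, viewed as vectors. The positive operator $\sum h_ih_i^\top$ has trace $|h|^2\le Cn^2\bar p$ and norm at most $n\|h\|^2\le Cn^2$. By Hölder's inequality, every operator $\mathcal L$ satisfies

$$\Big|\sum_i\langle h_i,\mathcal Lh_i\rangle\Big|\le Cn^2\|\mathcal L\|_{S_4}\,\bar p^{3/4}.\tag{14}$$

The same holds with each $h_i$ replaced by its traceless part.

Also $|\nabla p|^2\le16\|h\|^2p$, so the spherical Poincaré inequality gives $\operatorname{Var}_\sigma p\le C\bar p$. The polynomial $p$ is even and has degree four. Apply Lemma 5 with (14), and then Lemma 4, to obtain

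$$\int p\,d\bar\nu_1\ge1.9\,\bar p-C\bar p^{3/4}-C\bar p^{1/2}+\langle p,\Pi_4(L_2^++L_2^-)\rangle_{L^2},\tag{15}$$

where $L_2^\pm$ belongs to $\nu_2^\pm$.

In $L_2^++L_2^-$ the cross terms between $H$ and $G_{\rm tr}$ cancel, and the terms quadratic in $G_{\rm tr}$ have degree at most two. Put $q(x)=|H(x,x,\cdot)|^2$. The squared spherical gradient of $H$ is $9(q-H^2)$. The Euclidean Laplacian of $H^2$ is $18q$, which gives $\Pi_4H^2=9\Pi_4q/(n+8)$. Therefore

$$\Pi_4(L_2^++L_2^-)=\Big(\frac{9(\mu_2+3)}{n+8}-3\Big)\Pi_4q.$$

The coefficient is positive and bounded, since $\mu_2/n\to E_0^2$.

Write $\Pi_4q=q-|x|^2x^\top Xx$, and let $U$ be its traceless symmetric 4-tensor. Taking Laplacians gives $(n+4)X+(\operatorname{tr}X)I=4\sum H_i^2$, so $\|X\|\le Cn$. For a traceless symmetric matrix $M$,

$$\langle M\otimes M,U\rangle=\tfrac13\sum_i\langle H_i,M\rangle^2+\tfrac23\langle M,\mathcal HM\rangle-\tfrac23\operatorname{tr}(MXM).$$

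Since $U$ is traceless,

$$\langle p,\Pi_4q\rangle_{L^2}=\frac{24\sum_i\langle h_i\otimes h_i,U\rangle}{n(n+2)(n+4)(n+6)},$$

and here each $h_i$ may be replaced by its traceless part. Drop the sum of squares and use (13) and (14). The result is at least $-C\bar p^{3/4}-C\bar p/n$. Substituting in (15) proves the lemma. ■

*4) Combine the Estimates:* Work on $\mathcal E$. Let $Q$ maximize $\langle Q,H\rangle/\|Q\|$, scaled so that $h=Q-H$ is orthogonal to $H$. Then $\|H\|_{\mathcal A}=|H|^2/\|Q\|$ and $\|Q\|\le\|H\|$. So Lemma 6 applies to $h$.

Write $Q=G^\pm+h^\pm$ with $h^\pm=h\mp G_{\rm tr}$. At an atom $w$ of $\nu_1^\pm$ we have $G^\pm(w,w,\cdot)=tw$, where $t\ge\ell$ and $|t-\mu|\le n^{-1/2}$. By Banach's theorem,

$$\|Q\|^2\ge|tw+h^\pm(w,w,\cdot)|^2\ge\ell^2+2\mu h^\pm(w)+\tfrac14p(w)-C.\tag{16}$$

Because $H$ is harmonic, $h^\pm$ is orthogonal to $H$ in $L^2(\sigma)$ as well. Also $\mu\|G_{\rm tr}\|_{L^2}\le C$. Lemma 4 and the Poincaré inequality now give

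$$\Big|\int h^\pm\,d\nu_1^\pm\Big|\le C\|h^\pm\|_{L^2}\le C(\sqrt{\bar p}+1)/\sqrt n.$$

Integrate (16), sum over both signs, and apply Lemma 6:

$$(2+o(1))\big(\|Q\|^2-\ell^2\big)\ge\tfrac14\bar p-C\sqrt{\bar p}-C\ge-C.$$

Thus $\|Q\|\ge\ell(1-C/n)$. Finally, $\|G_{\rm tr}\|_{\mathcal A}\le n|\zeta|$. On $\mathcal E$ we conclude that

$$\|G\|_{\mathcal A}\le(N/\ell)(1+C/n).\tag{17}$$

### E. Proof: Dual Certificate Construction

Using $G$ as its own certificate would lose a factor $\log n$ in the error, because its highest maxima overshoot $\ell$. The next construction removes this overshoot. Let $\exp_w$ be the spherical exponential map, and put $\ell^+=\ell+n^{-1/2}$.

**Proposition 1.** *There are jointly distributed tensors $T,Q$, with $T$ standard Gaussian, for which the following holds with probability at least $0.9$. There are at most $e^{3\eta n}$ unit vectors $\hat w_j$, with numbers $\delta_j\ge0$ and matrices $A_j$ on $\hat w_j^\perp$, such that:*

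*(a) $\langle Q,T\rangle\ge N-CN/n$ and $|Q|^2\le2N$.*

*(b) $\sum_je^{-3\delta_j}\le CN$, $A_j\succeq0.01\sqrt nI$, and $3\operatorname{tr}A_j^{-1}\le1.1\sqrt n$.*

*(c) Every unit $u$ is either far, meaning $Q(u)\le\ell-\eta\sqrt n/2$, or near, meaning $u=\exp_{\hat w_j}(v)$ for some $j,v$ with*

$$Q(u)\le\ell^+-\delta_j/\sqrt n-\tfrac12v^\top A_jv.$$

*Proof:* We work on the event $G\in\mathcal G$. Let $w_j$ be the high critical points of $G$. By (4), there are at most $e^{3\eta n}$ of them with high probability.

*1) A Pre-certificate:* Put $s=30\log n/n$ and $b=\ell+ys/2$, so that $b>\|G\|$. Let $B_\tau$ be an independent Brownian motion in $\mathcal S$. Starting from $Y_0=0$, set $dY_\tau=P_\tau\,dB_\tau$, where $P_\tau$ projects onto the orthogonal complement of

$$\{w_j^{\otimes3}:\ G(w_j)+Y_\tau(w_j)=b\}.$$

A value that reaches $b$ stays there, so $P_\tau$ changes only finitely often. Define

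$$T=\frac{G+B_s}{\sqrt{1+s}},\qquad Q=\frac{G+Y_s}{\sqrt{1+s}}.$$

Given $G$, the tensor $Y_s$ is $s$-subgaussian. Hence $\|Y_s\|\le C\sqrt{\log n}$ and $|Q|^2\le2N$ with high probability.

Each $Y_\tau(w_j)$ is a continuous martingale with quadratic variation at most $\tau$. Let $\xi$ be standard normal. By the reflection principle and (4), the expected number of $j$ whose value reaches $b-x$ by time $\tau$ is at most

$$CN\sqrt n\int_{\mathbb R}e^{-y(t-\ell)}\,\mathbb P(t+\sqrt\tau\xi\ge b-x)\,dt\le CNe^{yx-y^2(s-\tau)/2}.\tag{18}$$

Taking $x=0$ gives $\mathbb E\int_0^s(N-\operatorname{tr}P_\tau)\,d\tau\le CN/n$. By Itô's formula,

$$\langle G+Y_s,G+B_s\rangle=|G|^2+\int_0^s\operatorname{tr}P_\tau\,d\tau+\text{a martingale term of variance }O(N).$$

Since $\sqrt N=o(N/n)$, part (a) holds with probability at least $0.98$.

*2) Far Region:* By Lemma 2, all points outside the caps or on their boundaries are far. We discard any cap that consists entirely of far points.

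*3) Near Region:* In each remaining cap, $Q$ has an interior maximizer $\hat w_j$. Set $\delta_j=\sqrt n(\ell^+-Q(\hat w_j))$. Let $A_j$ be minus the Hessian of $Q$ at $\hat w_j$, less $C\sqrt{\eta n}\,I$. Taylor's theorem gives (c). The eigenvalues of $A_j$ differ from those of $A(w_j)$ by $O(\sqrt{\eta n})$, so (7) gives the matrix bounds in (b).

It remains to bound $\delta_j$. Put $X_j=G(w_j)+Y_s(w_j)\le b$. Let $\xi_j$ be the spherical gradient of $Y_s$ at $w_j$, so that $|\xi_j|\le C\sqrt{\log n}$. By strong concavity, $\hat w_j$ is within $C|\xi_j|/\sqrt n$ of $w_j$. Hence

$$(G+Y_s)(\hat w_j)\le X_j+\tfrac12\xi_j^\top A(w_j)^{-1}\xi_j+\tilde O(1/n).\tag{19}$$

We distinguish two cases according to the depth $d_j=\sqrt n(\ell-G(w_j))$.

*Depth at most $\log^2n$.* With high probability there are at most $e^{3\log^2n}$ such indices. By [17], an $s$-subgaussian vector $X$ and a matrix $\Gamma\succeq0$ satisfy

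$$X^\top\Gamma X\le s\big(\operatorname{tr}\Gamma+2\sqrt{z\operatorname{tr}\Gamma^2}+2z\|\Gamma\|\big)$$

with probability at least $1-e^{-z}$. Apply this given $G$, with $X=\xi_j/\sqrt3$, $\Gamma=3A(w_j)^{-1}$ and $z=4\log^2n$. By (7), the quadratic term in (19) is at most $as/2+\tilde O(1/n)$ for all these indices. Since

$$b+as/2=\ell(1+s/2)=\ell\sqrt{1+s}+\tilde O(n^{-3/2}),$$

we obtain $\delta_j\ge0.8\sqrt n(b-X_j)\ge0$.

*Depth greater than $\log^2n$.* The conditional probability that $Y_s(w_j)>d_j/(10\sqrt n)$ is at most $e^{-d_j^2/(200ns)}\le e^{-4d_j}$. By (4), with high probability this happens for no such index. The quadratic term in (19) is $O(\log n/\sqrt n)$, so $\delta_j\ge0.8d_j$.

Finally, $y\le2\sqrt n$. By (18) at $\tau=s$ and by (4), the sum

$$\sum_je^{-2.4\sqrt n(b-X_j)}+\sum_{d_j>\log^2n}e^{-2.4d_j}$$

has expectation $O(N)$. Markov's inequality completes (b). ■

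*Proof of Theorem 1:* Proposition 1 gives $\|T\|_{\mathcal A}\ge\langle Q,T\rangle/\ell^+\ge(N/\ell)(1-C/n)$ with probability at least $0.9$. Together with (17), this locates the median of $\|G\|_{\mathcal A}$. The atomic norm is $n$-Lipschitz, so it is within $n^{3/2}=O(N/(n\ell))$ of its median with probability at least $1-2e^{-n/2}$. ■

## III. The Nonconvex Geometry: The Cost of Limited Width

### A. Main Result II

**Theorem 2.** *Let $D=n(n+1)/2$.*

*(i) For every $T\in\mathcal S$ and every integer $k\ge D$,*

$$V_{4k}(T)\le\sqrt{\frac{k}{k-D+1}}\ \|T\|_{\mathcal A}.$$

*(ii) With probability at least $1-e^{-cn}$ over $G$, every $T$ with $\|T-G\|_{\mathcal A}\le n^{3/2}$ satisfies*

$$V_m(T)\ge\big(1+c\min\{1,n^2/m\}\big)\|T\|_{\mathcal A}\qquad\text{for all }m\le cn^3.$$

Combining this with $V_N=\|\cdot\|_{\mathcal A}$ gives the answer to our two questions.

**Corollary 1.** *With probability at least $1-e^{-cn}$, for all $0\le\varepsilon<c$, the least $m$ with $V_m(G)\le(1+\varepsilon)\|G\|_{\mathcal A}$ is*

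$$\Theta\big(\min\{n^2/\varepsilon,\ n^3\}\big).$$

*This is also the worst case order over all tensors. In particular, $G$ has nuclear rank $\Theta(n^3)$.*

**Remark:** Below width $cn^3$, no minimizer of (2), local or global, solves the convex program. This also applies to a noisy low-rank tensor $\sum c_pu_p^{\otimes3}+G$ with $\sum|c_p|\le n^{3/2}$.

**Remark:** Nonsymmetric factors do not help. By Banach's theorem and duality, $\operatorname{sym}(x\otimes y\otimes z)$ has atomic norm at most $|x||y||z|$ within the span of $x,y,z$. Carathéodory's theorem attains that norm with ten atoms, or with four if $y=z$. So a nonsymmetric decomposition of length $m$ yields a symmetric one of length $10m$ and no greater cost. Corollary 1 therefore also holds for the nonsymmetric nuclear rank of [4].

### B. Proof of Theorem 2(i)

Let $T=\sum c_iu_i^{\otimes3}\ne0$ be optimal in (1), with $S=\sum c_i$. For large $L$, split the $i$th term into $\lceil Lc_i/S\rceil$ equal parts. This gives a list of $k_0=L+O(1)$ atoms, each with coefficient at most $S/L$.

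View $T$ as an $n\times n^2$ matrix. The vectors $z_j=u_j\otimes u_j$ span a space of dimension at most $D$. For a sublist $J$ spanning that space, put $\Sigma=\sum_{j\in J}z_jz_j^\top$, inverted on that space, and

$$\phi(J)=\min\Big\{\sum_{j\in J}|x_j|^2:\ T=\sum_{j\in J}x_jz_j^\top\Big\}=\operatorname{tr}(T\Sigma^{-1}T^\top).$$

Initially $\phi\le k_0S^2/L^2$. Let $l_j=z_j^\top\Sigma^{-1}z_j\le1$. Deleting an index with $l_j<1$ preserves the span and increases $\phi$ by $|T\Sigma^{-1}z_j|^2/(1-l_j)$. The numerators sum to at most $\phi$, and the denominators sum to at least $|J|-D$. So when $|J|>D$, some deletion multiplies $\phi$ by at most $(|J|-D+1)/(|J|-D)$.

Delete until $k$ indices remain. The product telescopes, and the minimizing vectors satisfy

$$\Big(\sum_j|x_j|\Big)^2\le k\phi(J)\le\frac{k}{k-D+1}\cdot\frac{k_0^2S^2}{L^2}.$$

By the last remark, each $\operatorname{sym}(x_j\otimes u_j\otimes u_j)$ is a sum of four atoms of total weight at most $|x_j|$. Letting $L\to\infty$ proves the claim. ■

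### C. Proof of Theorem 2(ii)

We add fresh noise to the tensor of Proposition 1. A narrow decomposition has too few choices of maxima and weights to represent this noise, so it must move its atoms off the maxima. The gap between $a\le1.07\sqrt n$ and $\ell\ge1.65\sqrt n$ makes that movement too expensive.

Let $\mathrm w(\mathcal D)=\mathbb E\sup_{X\in\mathcal D}\langle G,X\rangle$ denote Gaussian width. It is invariant under translation and additive under Minkowski sums.

**Lemma 7.** *A compact set $\mathcal D\subset\mathcal S$ with $\mathrm w(\mathcal D)\le0.9N$ has $\gamma(\mathcal D)\le e^{-N/200}$.*

*Proof:* Suppose $\gamma(\mathcal D)>0$. Talagrand's transportation inequality [18] couples $G$ with a random $X\in\mathcal D$ so that $\mathbb E|G-X|^2\le2\log(1/\gamma(\mathcal D))$. Hence

$$0.9N\ge\mathbb E\langle G,X\rangle\ge N-\sqrt{2N\log(1/\gamma(\mathcal D))}.\qquad■$$

**Lemma 8.** *For each $m$ with $N/n\le m\le cN$, with probability at least $1/2$,*

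$$V_m(G)\ge(N/\ell)(1+cn^2/m).$$

*Proof:* Choose a small absolute constant $\theta>0$, and set

$$M=\frac m\theta,\qquad\lambda=\frac{\theta N}M,\qquad\beta^2=\frac\lambda n,\qquad S=\frac N\ell(1+0.51\beta^2).$$

Then $\beta\le\theta$ and $S\le N/(1.6\sqrt n)$. Taking the constant in $m\le cN$ small makes $\lambda$ as large as we wish in terms of $\theta$.

Fix $T,Q$ satisfying Proposition 1. Let $\mathcal Z$ be the set of $Z\in\mathcal S$ with

$$\langle Q,Z\rangle\ge-N/n,\qquad V_m(T+\beta Z)\le S.$$

We show that $\gamma(\mathcal Z)$ is exponentially small.

Take $Z\in\mathcal Z$ and write $T+\beta Z=\sum_{i\le m}c_iu_i^{\otimes3}$ with $c_i\ge0$ and $\sum c_i\le S$. By part (a), for large $\lambda$,

$$\sum_ic_i\big(\ell^+-Q(u_i)\big)\le S\ell^+-\langle Q,T+\beta Z\rangle\le0.52N\beta^2.\tag{20}$$

By part (c), every term on the left is nonnegative. For a near atom $u_i=\exp_{\hat w_j}(v_i)$, with $j=j(i)$, Taylor's theorem and duality give

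$$u_i^{\otimes3}=\hat w_j^{\otimes3}+3\operatorname{sym}(\hat w_j\otimes\hat w_j\otimes v_i)+R_i,\qquad\|R_i\|_{\mathcal A}\le C|v_i|^2.$$

We place each part of the decomposition in a set that does not depend on $Z$. In the width estimates, $G$ is an independent standard Gaussian tensor.

*1) Far Atoms and Remainders:* By (20), the weight of the far atoms and the sum $\sum c_i|v_i|^2$ are both $O(N\beta^2/\sqrt n)$. These contributions therefore lie in an atomic norm ball $\mathcal D_1$ with

$$\mathrm w(\mathcal D_1)\le CN\beta^2\le C\theta N\beta.$$

*2) Tangent Terms:* By (20), $\sum c_iv_i^\top A_{j(i)}v_i\le1.04N\beta^2$. Let $\mathcal D_2$ be the set of all sums of tangent terms that obey this bound and $\sum c_i\le S$.

By part (b), the variable $|A_j^{-1/2}\nabla G(\hat w_j)|$ has mean at most $(1.1\sqrt n)^{1/2}$ and is $Cn^{-1/4}$-Lipschitz in $G$. There are at most $e^{3\eta n}$ indices. For small $\eta$, the expected maximum is therefore at most $(1.2\sqrt n)^{1/2}$. By Cauchy–Schwarz,

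$$\mathrm w(\mathcal D_2)\le\big(1.2\sqrt n\,S\cdot1.04N\beta^2\big)^{1/2}\le0.89N\beta.$$

*3) Weights on the Maxima:* Write the total weight attached to $\hat w_j$ as $(S/M)(k_j+e_j)$, with $k_j$ a nonnegative integer and $0\le e_j<1$. At most $m$ of these weights are nonzero. Together with (20) and $\ell\le1.66\sqrt n$, this gives

$$\sum_jk_j\le M,\qquad\sum_je_j\le m,\qquad\sum_j(k_j+e_j)\delta_j\le M\lambda.$$

Put $x=M/N=\theta/\lambda\le1/2$. By part (b), for large $\lambda$ the number of possible vectors $(k_j)$ is at most

$$x^{-M}e^{3M\lambda}\prod_j(1-xe^{-3\delta_j})^{-1}\le e^{M(3\lambda+\log(1/x)+C)}\le e^{4\theta N}.$$

Let $\mathcal D_3$ be the set of tensors $(S/M)\sum e_j\hat w_j^{\otimes3}$ with $0\le e_j\le1$, $\sum e_j\le m$ and $\sum e_j\delta_j\le M\lambda$. Write $g_j=G(\hat w_j)$. The inequality $z\le e^z$ gives

$$g_j^2/4\le3\delta_j+\log(1/x)+xe^{-3\delta_j}e^{g_j^2/4}.$$

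Each $g_j$ is standard normal, so

$$\mathbb E\sup_e\sum_je_jg_j^2\le4M\big(3\lambda+\log(1/x)+C\big)\le16M\lambda.$$

By Cauchy–Schwarz,

$$\mathrm w(\mathcal D_3)\le\frac SM\sqrt{16mM\lambda}\le4\sqrt\theta\,N\beta.$$

*4) Combine the Three Parts:* The set $\mathcal Z$ is covered by $e^{4\theta N}$ translates of $\beta^{-1}(\mathcal D_1+\mathcal D_2+\mathcal D_3)$. For small $\theta$, this set has width at most $0.9N$. Lemma 7 gives

$$\gamma(\mathcal Z)\le e^{4\theta N-N/200}=o(1).$$

Now let $Z$ be an independent standard Gaussian tensor. Since $|Q|^2\le2N$, we have $\langle Q,Z\rangle\ge-N/n$ with probability $1-o(1)$. Unconditionally, $(T+\beta Z)/\sqrt{1+\beta^2}$ is standard Gaussian. With probability at least $0.9-o(1)$, its value of $V_m$ exceeds

$$\frac S{\sqrt{1+\beta^2}}\ge\frac N\ell\Big(1+\frac{\beta^2}{200}\Big).$$

Since $\beta^2\ge\theta^2n^2/(6m)$, the lemma follows. ■

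*Proof of Theorem 2(ii):* Fix $m\le cn^3$ and put $m'=m+8D$. By Lemma 8 and Gaussian isoperimetry, with probability at least $1-e^{-n/2}$ there is a tensor $G'$ with

$$|G'-G|\le\sqrt n,\qquad V_{m'}(G')\ge(N/\ell)(1+cn^2/m').$$

If $\|T-G\|_{\mathcal A}\le n^{3/2}$, then $\|G'-T\|_{\mathcal A}\le2n^{3/2}$. Part (i) with $k=2D$ gives $V_{8D}(G'-T)\le3n^{3/2}$. Concatenating decompositions,

$$V_m(T)\ge V_{m'}(G')-3n^{3/2}\ge\frac N\ell\Big(1+\frac{cn^2}{m'}-\frac Cn\Big).$$

Theorem 1 gives $\|T\|_{\mathcal A}\le(N/\ell)(1+C/n)$. When the constant in $m\le cn^3$ is small enough, the term $cn^2/m'$ dominates both errors. A union bound over $m$ completes the proof. ■
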